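# On the Tree-Width Exponent of Anonymous Refugee Housing with Upper-Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anonymous refugee housing with upper-bounds, $R$ refugees must be placed on empty vertices of an $n$-vertex graph so that no inhabitant gets more refugee neighbours than he or she accepts. Schierreich gave an $n^{O(k)}$-time algorithm for graphs of tree-width $k$ and proved W[1]-hardness for this parameter. We locate the exponent much more precisely.

Let $g\le n$ be the amount by which the optimum of the natural linear relaxation exceeds $R$. For every fixed $k\ge3$, we solve the problem in time $\tilde O((g+1)n^{k+1})$. On planar graphs, for every fixed $k\ge4$ and $\varepsilon>0$, we solve it in time $O((g+1)n^{k+\eta_k+\varepsilon})$, where $\eta_k<0.38$ and $\eta_k\to0$. Under the Primal Pathwidth SETH, time $O(n^{k-\varepsilon})$ is impossible for every $k\ge3$, even on planar graphs with $g=0$. We also prove XALP-hardness for tree-width on planar graphs. Our algorithms extend to arbitrary approval sets. There the planar exponent lies between $k+1$ and $k+1+\eta_k$, unless CNF satisfiability with unrestricted clause width admits an exponential speed-up.

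## 1 Introduction

Resettling displaced people involves two decisions. Refugees are first distributed among communities, for example by a matching mechanism [10]. Each community must then choose the houses in which they will live. Knop and Schierreich [14] modelled the second decision on a graph, called the *topology*. Some vertices are occupied by inhabitants, and each inhabitant approves certain numbers of refugees in his or her neighbourhood.

Schierreich [21] studied the case in which every inhabitant states only an upper-bound. The resulting problem, ARH-UB, is NP-complete on planar topologies and easy on forests. For tree-width $k$, it is solvable in time $n^{O(k)}$ and is W[1]-hard [21, Theorems 6 and 7]. These two results are far apart. The algorithm fills tables with about $n^{2k+3}$ cells, while the hardness result excludes no specific running time for any specific $k$. The hardness construction is also not planar, although planar graphs are natural models of towns.

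**Our Contribution.** We bound the best exponent of $n$ for each fixed tree-width. Our running times depend linearly on the *gap* $g\le n$, the amount by which the optimum of the linear relaxation exceeds the number of refugees. The table lists the exponents for tree-width $k\ge4$, up to an arbitrarily small additive constant. Here $0\le\eta_k<0.38$, and $\eta_k\to0$ as $k\to\infty$.

| Preferences | Topology | Gap | Algorithm | Conditional lower-bound |
|---|---|---|---|---|
| upper-bounds | any | any | $k+2$ | $k$ |
| upper-bounds | any | $n^{o(1)}$ | $k+1$ | $k$ |
| upper-bounds | planar | any | $k+1+\eta_k$ | $k$ |
| upper-bounds | planar | $n^{o(1)}$ | $k+\eta_k$ | $k$ |
| approval sets | planar | any | $k+1+\eta_k$ | $k+1$ |

The algorithms (Theorems 1 and 2) are deterministic and unconditional. The lower-bound $k$ (Theorem 3) assumes the Primal Pathwidth SETH. The lower-bound $k+1$ (Theorem 5) assumes the CNF Hypothesis. Both hypotheses are stated in Section 2.3. In the last two rows the bounds differ by a quantity tending to zero, and they coincide if the matrix multiplication exponent is $2$. The other rows are not tight.

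We also strengthen W[1]-hardness to XALP-hardness on planar topologies (Theorem 4). This implies W[$t$]-hardness for every $t$.

**Related Work.** The houses left unused by a housing solve a problem of vector domination type, for which Ishii, Ono and Uno [13] gave XP algorithms for branch-width. Fast convolution at join nodes is an established technique, see van Rooij [19], and by itself it would give time $n^{k+O(1)}$. Our additive constants need three further ingredients.

- We amortise the table sizes over the decomposition.
- We use dual prices to confine the objective to a short interval. This is related to classical reduced-cost fixing and to the near-convex convolution of Bringmann and Cassis [8].
- We show that planarity turns the expensive steps into very unbalanced matrix products. Dorn [11] used matrix multiplication in dynamic programming on decompositions, and Bouchitté, Mazoit and Todinca [7] studied the structure of minimal triangulations of planar graphs.

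Our satisfiability reductions use the row-and-column layout of Lokshtanov, Marx and Saurabh [17]. Related lower-bounds are known for bounded-degree problems with a fixed degree bound [16], for integer programs [12], and for all-or-nothing flows [22]. Our XALP-hardness starts from a theorem of Bodlaender and Szilágyi [6]. The sum-of-squares test in Section 5 goes back to Behrend [3], and Abboud et al. [1] used Behrend's construction for a similar purpose.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$ and $[i]_0=[i]\cup\{0\}$. In running times $k$ is fixed, and $\tilde O$ also hides factors polylogarithmic in $n$.

### 2.1 Graph Theory

For a vertex set $D$, let $N(D)$ be the set of vertices outside $D$ with a neighbour in $D$. For an edge set $F$, let $\deg_F(u)$ be the number of edges of $F$ at $u$. A simple planar bipartite graph on $p\ge3$ vertices has at most $2p-4$ edges.

### 2.2 Refugee Housing

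The topology is a graph $G=(V,E)$ with $n$ vertices. We identify inhabitants with their vertices, so $V$ is partitioned into the set $I$ of *inhabitants* and the set $V_U$ of empty *houses*. A *housing* is a set $\pi\subseteq V_U$, and the *load* of $h\in I$ is $|N(h)\cap\pi|$.

Each inhabitant has a non-empty *approval set* $\operatorname{app}(h)\subseteq[\deg(h)]_0$, whose maximum is $\operatorname{ub}(h)$. A housing is *inhabitants-respecting* if every inhabitant approves his or her load. Edges inside $I$ or inside $V_U$ affect no load, so we delete them.

### 2.3 Parameterised and Fine-Grained Complexity

XALP is the class of parameterised problems solvable by a non-deterministic machine with an auxiliary stack in time $f(k)n^{O(1)}$ and working space $f(k)\log n$. An XALP-hard problem is W[$t$]-hard for every $t$ [5].

The *primal graph* of a formula joins two variables if they share a clause. We use two hypotheses.

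- **Primal Pathwidth SETH (pw-SETH)** [15]. For no $\varepsilon>0$ can satisfiability of a 3-CNF formula $\varphi$, given with a path decomposition of width $p$ of its primal graph, be decided in time $(2-\varepsilon)^p|\varphi|^{O(1)}$.
- **CNF Hypothesis.** For no $\varepsilon>0$ can satisfiability of a CNF formula $\varphi$ with $N$ variables and unrestricted clause width be decided in time $(2-\varepsilon)^N|\varphi|^{O(1)}$.

The second implies the first, since splitting long clauses gives path-width at most $N+O(1)$. A refutation of ETH, and hence of the usual bounded-width SETH, was announced in 2026; see the discussion in [2]. We assume neither ETH nor SETH. To our knowledge, the two hypotheses above remain open.

Let $\omega(1,1,c)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^c$ matrix. It is invariant under permuting the three dimensions. We have $c+1\le\omega(1,1,c)\le c-1+\omega$, where $\omega=\omega(1,1,1)<2.38$ [9]. Lotti and Romani [18] proved that $\omega(1,1,c)-c-1\to0$ as $c\to\infty$. We set
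$$\kappa=\lceil k/9\rceil,\qquad \eta_k=\omega(1,1,\kappa)-\kappa-1 .$$
Thus $0\le\eta_k\le\omega-2$ and $\eta_k\to0$.

### 2.4 Structural Parameters

A *tree decomposition* assigns a bag $\beta(x)\subseteq V$ to each node $x$ of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. Its width is the largest bag size minus one, and the *tree-width* is the smallest possible width. In a *path decomposition* the tree is a path.

A graph of tree-width at most $k$ has at most $kn$ edges. Subdividing an edge preserves planarity and any upper bound on the tree-width. So does gluing two graphs along a vertex or an edge.

## 3 The Model

> **Anonymous Refugee Housing with Upper-Bounds (ARH-UB)**
>
> *Input:* A topology $G$, inhabitants $I$ with $\operatorname{app}(h)=[\operatorname{ub}(h)]_0$, and a number $R$.
>
> *Question:* Does an inhabitants-respecting housing of size $R$ exist?

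The problem with arbitrary approval sets is denoted ARH. For both problems, let
$$\lambda=\max\Big\{\sum_{v\in V_U}z_v \;:\; z\in[0,1]^{V_U},\ \sum_{v\in N(h)}z_v\le\operatorname{ub}(h)\text{ for all }h\in I\Big\}.$$
The *gap* is $g=\max\{0,\lambda-R\}$.

**Example 1.** Take a six-cycle on which houses alternate with inhabitants of upper-bound $1$. Only one refugee can be housed, but $\lambda=3/2$. Two disjoint copies with $R=3$ form a no-instance with gap $0$.

For *prices* $y\in[0,1]^I$, put
$$c_v=1-\sum_{h\in N(v)}y_h,\qquad \Lambda(y)=\sum_{h\in I}y_h\operatorname{ub}(h)+\sum_{v\in V_U}\max\{c_v,0\}.$$

**Lemma 1.** *If $G$ has tree-width at most $k$, then in time $\tilde O(n^4)$ one can find prices that are multiples of $1/(kn^2)$ and satisfy $\Lambda(y)\le\lambda+1$.*

*Proof.* By linear programming duality, $\lambda$ is the minimum of the convex function $\Lambda$ over $y\ge0$. Lowering a price above $1$ to $1$ does not increase $\Lambda$. Hence there is a minimiser $y^*\in[0,1]^I$.

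We use the standard projected subgradient method with step $\delta=1/(kn^2)$, starting at $y=0$. The integer vector $q$ with $q_h=\operatorname{ub}(h)-|\{v\in N(h):c_v>0\}|$ is a subgradient at $y$, and $\|q\|^2\le\sum_h\deg(h)^2\le1/\delta$. The next iterate $y'$ is $y-\delta q$ with its entries clipped to $[0,1]$. It satisfies
$$\|y'-y^*\|^2\le\|y-y^*\|^2-2\delta(\Lambda(y)-\lambda)+\delta .$$
The squared distance is initially at most $n$, and it drops by more than $\delta$ whenever $\Lambda(y)>\lambda+1$. So the best of the first $kn^3+1$ iterates is as required. Each iteration takes time $\tilde O(n)$. ∎

Fix such prices. Given a housing $\pi$, define the *regret* of a house $v$ as $\max\{c_v,0\}-c_v[v\in\pi]$, where brackets around a condition denote its indicator. The regret of an inhabitant $h$ is $y_h(\operatorname{ub}(h)-|N(h)\cap\pi|)$.

Houses have non-negative regret, and so do inhabitants who approve their load. The regrets sum to $\Lambda(y)-|\pi|$. Every solution therefore has total regret
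$$\gamma:=\Lambda(y)-R\le g+1 .$$
If $\gamma<0$, we reject. From now on $\gamma\ge0$.

## 4 Finding Inhabitants-Respecting Housings

We give the general algorithm, then the faster planar algorithm, and then the lower-bounds.

### 4.1 Tree-Like Topologies

**Theorem 1.** *For every fixed $k\ge3$, ARH-UB and ARH on topologies of tree-width at most $k$ can be decided in time $\tilde O((g+1)n^{k+1})$, and hence in time $\tilde O(n^{k+2})$.*

A *piece* is a pair $P=(X,F)$, where $X\subseteq V$ and $F\subseteq E$ contains all edges incident with $X$. Its *interior* is $X$. Its *boundary* $\partial P$ consists of the endpoints of $F$ outside $X$. All our pieces have at most $k+1$ boundary vertices. The *volume* of $P$ is
$$\operatorname{vol}(P)=\prod_{h\in\partial P\cap I}(\deg_F(h)+1).$$

A *partial housing* of $P$ is a set $\sigma$ of houses in $X\cup\partial P$ such that all inhabitants in $X$ approve their loads. Its *signature* is $(\sigma\cap\partial P,a,s)$. Here $a_h$ counts the edges of $F$ from the boundary inhabitant $h$ to $\sigma$, and $s=|\sigma\cap X|$ is the *size*.

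The regret of $\sigma$ is the sum of the regrets of the vertices in $X$. Let $\Lambda_X$ be the sum of the terms of $\Lambda(y)$ indexed by $X$. Expanding the definitions, the regret equals
$$\Lambda_X-s+\sum_{hv\in F,\ v\in\sigma}y_h\big([v\in X]-[h\in X]\big).$$
Since $[v\in X]-[h\in X]=[h\in\partial P]-[v\in\partial P]$, this is
$$\Lambda_X-s+\sum_{h\in\partial P\cap I}y_ha_h-\sum_{v\in\sigma\cap\partial P}\ \sum_{h:\,hv\in F}y_h. \tag{1}$$

So the signature determines the regret. Put $Q=\lfloor(k+1)\gamma\rfloor+1=O(g+1)$. Formula (1) gives the following *window property*: if the regret is at most $(k+1)\gamma$, then the size can be computed from $\sigma\cap\partial P$, $a$, and $s\bmod Q$.

The *table* of $P$ is the set of signatures of partial housings with regret at most $\gamma$. It has $O(Q\operatorname{vol}(P))$ entries.

We use two operations. The *sum* of two pieces with disjoint interiors and disjoint edge sets is $P+P'=(X\cup X',F\cup F')$. A boundary vertex all of whose edges lie in $F$ can be *forgotten*, that is, moved to the interior.

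**Lemma 2.** *Given the tables of $P$ and $P'$, the table of $P+P'$ can be computed in time $\tilde O(Q\operatorname{vol}(P+P'))$. The table after forgetting a vertex of $P$ can be computed in time $\tilde O(Q\operatorname{vol}(P))$.*

*Proof.* A partial housing of $P+P'$ is a pair of partial housings that agree on the common boundary houses. Loads, sizes and regrets add. Regrets are non-negative, so it suffices to combine signatures from the two tables.

Fix the set of used boundary houses. Encode each vector $(a,s\bmod Q)$ as an integer in mixed radix, with radices $\deg_{F\cup F'}(h)+1$ and $2Q$. Adding a code from one table to a code from the other causes no carry. One fast Fourier transform convolution therefore lists all sums within the stated time. They come from partial housings of regret at most $2\gamma$, so the window property recovers their sizes. We discard those of regret above $\gamma$.

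To forget a vertex, scan the table. For an inhabitant, keep the signatures with an approved load. For a house, increase the size if the house is used. Then remove the vertex from the signature and discard the signatures of regret above $\gamma$. Forgetting never lowers the regret, so nothing is missed. In both operations, the coefficients of (1) are updated with $O(1)$ additions. ∎

In a rooted tree decomposition, let $S_x$ be the intersection of $\beta(x)$ with the bag of its parent, with $S_x=\emptyset$ at the root. Let $J_x=\beta(x)\setminus S_x$. The sets $J_x$ partition $V$. The next lemma collects standard properties of minimal triangulations.

**Lemma 3.** *Let $G$ be connected, with $n\ge2$ and tree-width at most $k$. In time $O(n^3)$ one can find a rooted tree decomposition with bags of size between $2$ and $k+1$ such that:*

1. *$J_x\ne\emptyset$ for every node $x$, and so $|S_x|\le k$;*
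2. *$S_{x'}\cap J_x\neq\emptyset$ for every child $x'$ of $x$;*
3. *on each side of the tree edge above a non-root node $x$, there is a component $D$ of $G-S_x$ with $N(D)=S_x$.*

*Proof.* Bodlaender's linear-time algorithm [4] gives a chordal supergraph $H$ of $G$ with cliques of size at most $k+1$. Delete edges of $E(H)\setminus E(G)$ one at a time, as long as some deletion keeps $H$ chordal. By Rose, Tarjan and Lueker [20], chordality can be tested in linear time, and the result is an inclusion-minimal chordal supergraph. Take a rooted clique tree of $H$. Its bags are the maximal cliques, so the size bounds and property 1 hold.

Suppose that property 2 fails, so $S_{x'}\subseteq S_x$. By connectivity $S_{x'}\ne\emptyset$, and hence $x$ is not the root. Reattach $x'$ to the parent of $x$. This gives a clique tree with the same sets $S_z$. After at most $n^2$ such moves, property 2 holds.

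For property 3, let $z$ be either end of the tree edge. Choose $u\in\beta(z)\setminus S_x$, and let $D$ be its component in $G-S_x$. Then $D$ lies on the side of $z$, and $N(D)\subseteq S_x$ is a clique of $H$. The union of $H[D\cup N(D)]$ and $H-D$ is therefore a chordal supergraph of $G$. By minimality it equals $H$. Every vertex of $S_x$ is adjacent to $u$ in $H$, and so belongs to $N(D)$. ∎

*Proof of Theorem 1.* We compute the table of $(V,E)$ and accept if it contains the size $R$. This is correct because every solution has regret exactly $\gamma$.

Components of $G$ are pieces of volume $1$, so their tables can be summed in total time $\tilde O(Qn)$. The table of an isolated vertex is immediate. We may thus assume that Lemma 3 applies.

Let $X_x$ be the union of the sets $J_z$ over the subtree rooted at $x$. Let $F_x$ be the set of edges incident with $X_x$, and put $P_x=(X_x,F_x)$. By property 3, $\partial P_x=S_x$. The *parts* at $x$ are:

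- the pieces $P_{x'}$ for the children $x'$ of $x$;
- the pieces $(\emptyset,\{e\})$ for the edges $e\subseteq\beta(x)$ that meet $J_x$.

We obtain $P_x$ by summing the parts and forgetting $J_x$. The boundary of every part lies in $\beta(x)$, has at most $k$ vertices, and meets $J_x$. We process the nodes from the leaves to the root, each in two phases.

*Phase 1.* Group the parts by their boundary, and sum each group along a balanced binary tree. For a group with boundary $S$, choose $u\in S\cap J_x$. An intermediate sum with edge set $F$ has volume at most $2\deg_F(u)n^{k-1}$. The edge sets on one level of the binary tree are disjoint, so the group costs $\tilde O(Q\deg(u)n^{k-1})$. There are at most $2^{k+1}$ groups per node, and the sets $J_x$ are disjoint. Hence Phase 1 costs $\tilde O(Qn^k)$ over all nodes.

*Phase 2.* Sum the remaining $O(1)$ pieces and forget $J_x$. To bound the cost, put $d_x(u)=\deg_{F_x}(u)+1\le n$. At a node $x$ with parent $z$, choose $v_x\in J_x$ and $w_x\in S_x\cap J_z$. At the root, choose any two distinct vertices of the bag. Let $m_x=\max\{d_x(v_x),d_x(w_x)\}$.

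The vertices $v_x$ are distinct. Non-root nodes with the same $w_x$ are siblings, and so have disjoint sets $F_x$. Consequently,
$$\sum_x m_x=O(n+|E|)=O(n). \tag{2}$$

Any $k$ vertices of $\beta(x)$ include $v_x$ or $w_x$. So every piece in Phase 2 with at most $k$ boundary inhabitants has volume at most
$$m_xn^{k-1}. \tag{3}$$

Call $x$ *critical* if its bag consists of $k+1$ inhabitants. By Lemma 2, (2) and (3), all non-critical nodes together cost $\tilde O(Qn^k)$. At a critical node the volumes are at most $m_xn^k$, so these nodes together cost $\tilde O(Qn^{k+1})$. Since $k\ge3$, this bound also covers Lemmas 1 and 3. ∎

### 4.2 Planar Topologies

**Theorem 2.** *For every fixed $k\ge4$ and $\varepsilon>0$, ARH-UB and ARH on planar topologies of tree-width at most $k$ can be decided in time $O((g+1)n^{k+\eta_k+\varepsilon})$, and hence in time $O(n^{k+1+\eta_k+\varepsilon})$.*

Only Phase 2 at critical nodes needs to be accelerated. The following lemma finds a matrix product in it. The *incidence graph* of a set family joins each set to its elements.

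**Lemma 4.** *Let $|\Omega|=k+1\ge5$, and let $\mathcal S$ be a family of proper subsets of $\Omega$ with a planar incidence graph. Then $\Omega$ has three disjoint non-empty subsets, one of size at least $\kappa=\lceil k/9\rceil$, such that no member of $\mathcal S$ meets all three.*

*Proof.* Call a three-element set *free* if no member of $\mathcal S$ contains it. It suffices to find a pair $\{a,b\}$ that lies in at least $\kappa$ free sets. The three subsets are then $\{a\}$, $\{b\}$, and the set of third elements.

We may keep only the distinct inclusion-maximal members of size at least $3$. If at most one remains, choose $a$ outside it and $b$ arbitrarily. Otherwise, let $S_1,S_2$ be two largest members, with $|S_1|\ge|S_2|=t+1$. The edge bound for planar bipartite graphs gives
$$\sum_{S\in\mathcal S}(|S|-2)\le2k-2. \tag{4}$$

*Case 1: $2t\ge k+\kappa+1$.* Choose $a\in S_1\setminus S_2$ and $b\in S_2\setminus S_1$. Neither $S_1$ nor $S_2$ contains both. By (4), the other members contain at most $2k-2-2(t-1)$ of the $k-1$ triples through $\{a,b\}$. So at least $2t-k-1\ge\kappa$ of these triples are free.

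*Case 2: $2t\le k+\kappa$.* Choose $a\notin S_1$. There are $k(k-1)$ ordered pairs $(b,c)$ of distinct elements of $\Omega\setminus\{a\}$. By (4), the number of them for which $\{a,b,c\}$ is not free is at most
$$\sum_{S\ni a}(|S|-1)(|S|-2)\le t(2k-1-t).$$
At least $(k-t)(k-t-1)$ ordered pairs remain. We show that this number exceeds $k(\kappa-1)$, so that some $b$ has at least $\kappa$ partners $c$.

If $k\le9$, then $\kappa=1$ and $k-t\ge\lceil(k-1)/2\rceil\ge2$, which suffices. If $k\ge10$, then $1\le\kappa-1\le(k-1)/9$. Hence
$$k-t\ge\frac{k-\kappa}{2}\ge\frac{4(k-1)}9\ge4(\kappa-1),\qquad k-t-1\ge\frac{4k-13}9>\frac k4 .$$
Multiplying the two bounds finishes the proof. ∎

*Proof of Theorem 2.* We run the algorithm of Theorem 1. Since $k\ge4$, everything except Phase 2 at critical nodes takes time $\tilde O(Qn^k)$. Let $x$ be critical. Its bag contains no edge, so all its parts come from children.

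*Splitting the bag.* Let $\mathcal S$ consist of $S_x$ and the sets $S_{x'}$ of the children. These are proper subsets of $\beta(x)$. For each tree edge at $x$, take the component given by property 3 on the side away from $x$. These components are pairwise disjoint and avoid $\beta(x)$. Contracting them shows that the incidence graph of $\mathcal S$ is planar.

Apply Lemma 4, and name the three sets $A,B,C$ so that $S_x\cap A=\emptyset$. Let $Z$ be the rest of the bag. Every piece left after Phase 1 avoids one of $A,B,C$. Sum these pieces into three possibly empty pieces $P_1,P_2,P_3$ whose boundaries avoid $C$, $B$ and $A$, respectively.

As $A\subseteq J_x$, all edges at $A$ belong to $P_1+P_2$. Let $P_{12}$ be $P_1+P_2$ with $A$ forgotten. We obtain $P_x$ from $P_{12}+P_3$ by forgetting $J_x\setminus A$. By (3), all these steps take time $\tilde O(Qm_xn^{k-1})$, apart from the computation of the table of $P_{12}$. We compute that table without forming the table of $P_1+P_2$.

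*The matrix product.* Put $d(u)=d_x(u)$ for $u\in\{v_x,w_x\}$, and $d(u)=n$ for the other vertices of the bag. For $U\subseteq\beta(x)$, load vectors on $U$ range over a box of size $D_U=\prod_{u\in U}d(u)$. An inhabitant who does not occur in a piece has load $0$ there. Call a load vector on $A$ *good* if every inhabitant in $A$ approves his or her entry and has regret at most $\gamma$.

We define two matrices whose entries are polynomials in variables $\zeta=(\zeta_u)_{u\in Z}$ and $\theta$. Below, $a$ and $a'$ are load vectors on $A$, and $b,c,z$ are load vectors on $B,C,Z$.

- $M_1[b,a]$ is the sum of $\zeta^z\theta^{s\bmod Q}$ over the signatures in the table of $P_1$ with loads $(a,b,z)$ and size $s$.
- $M_2[a,c]$ is the sum of $\zeta^z\theta^j$ over the pairs $(z,j)$, with $0\le j<Q$, for which the table of $P_2$ has a signature with loads $(a',c,z)$ and size congruent to $j$ modulo $Q$, such that $a+a'$ is good.

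For fixed $(c,z,j)$, the relevant vectors $a$ form a difference set, which one convolution computes. Both matrices are thus built in time $\tilde O(Qm_xn^{k-1})$.

No cancellation occurs in $M_1M_2$. Each monomial of $(M_1M_2)[b,c]$ gives the boundary loads and the size modulo $Q$ of a partial housing of $P_{12}$. Its regret is at most $(2+|A|)\gamma\le(k+1)\gamma$. Conversely, every partial housing of $P_{12}$ with regret at most $\gamma$ produces a monomial, because regrets are non-negative. By the window property, we can recover the sizes and discard the signatures of regret above $\gamma$. This gives the table of $P_{12}$.

*Running time.* Kronecker substitution turns the entries into integers with $\tilde O(QD_Z)$ bits. Each arithmetic operation of a fast matrix multiplication algorithm then takes time $\tilde O(QD_Z)$.

Let $\mu=\min\{d(v_x),d(w_x)\}$, so that $D_AD_BD_CD_Z=\mu m_xn^{k-1}$. Each of $D_A,D_B,D_C$ is at least $\mu$, and one of them is at least $\mu^\kappa$. The product therefore splits into $O(D_AD_BD_C/\mu^{\kappa+2})$ products with dimensions $\mu,\mu,\mu^\kappa$ in some order. Each needs $O(\mu^{\kappa+1+\eta_k+\varepsilon/2})$ operations. The time spent at $x$ is
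$$\tilde O\big(Q\cdot\mu m_xn^{k-1}\cdot\mu^{\eta_k+\varepsilon/2-1}\big)\le\tilde O\big(Qm_xn^{k-1+\eta_k+\varepsilon/2}\big).$$
Summing over $x$ with (2) proves the theorem. ∎

### 4.3 Lower-Bounds

The exponent in Theorem 2 cannot be lowered below $k$ without a faster satisfiability algorithm.

**Theorem 3.** *Let $k\ge3$ and $\varepsilon>0$. Unless the pw-SETH fails, ARH-UB cannot be decided in time $O(n^{k-\varepsilon})$, even on planar topologies of tree-width at most $k$ with gap $0$.*

We first show that upper-bounds can simulate equations without increasing the tree-width. Consider a system $Wx=b$ with integer coefficients and variables in $\{0,1\}$. Call it *graphic* if it has no zero row and every column has one or two non-zero entries. Its *row graph* joins two rows if some column is non-zero in both. Put
$$\|W\|=\sum_{j,i}|W_{ji}|,\qquad \nu_j=\sum_{i:\,W_{ji}<0}|W_{ji}|.$$

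**Lemma 5.** *A graphic system whose row graph is planar and has tree-width at most $k$, where $k\ge3$, can be transformed into an equivalent ARH-UB instance with $O(\|W\|)$ vertices and gap $0$. The topology is planar and has tree-width at most $k$. For unary input, the transformation can be carried out in near-linear time, and also in logarithmic space.*

*Proof.* If $b_j+\nu_j\notin[\sum_i|W_{ji}|]_0$ for some $j$, the system has no solution. We then output one house adjacent to an inhabitant of upper-bound $0$, with $R=1$. Assume that this does not happen.

*Construction.* For each row $j$, create an inhabitant $h_j$, called a *register*, with $\operatorname{ub}(h_j)=2(b_j+\nu_j)$. A *conflict* between two houses is a new inhabitant with upper-bound $1$ who is adjacent to exactly these houses.

A *block* for row $j$ has three houses $u,w,u'$ and the conflicts $uw$ and $wu'$. The houses $u$ and $u'$ are adjacent to $h_j$.

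For each column $i$, create a sequence of blocks, with $|W_{ji}|$ consecutive blocks for each row $j$. In a block for row $j$, call $u$ *true* and $w$ *false* if $W_{ji}>0$, and swap these names if $W_{ji}<0$. For any two consecutive blocks, put the true house of each in conflict with the false house of the other. Finally, set
$$R=\|W\|+\sum_j(b_j+\nu_j).$$

*Correctness.* Let $z$ be feasible for the linear relaxation. The two conflicts inside a block give
$$z_u+z_w+z_{u'}\le1+\tfrac12(z_u+z_{u'}). \tag{5}$$
Summing over all blocks and using the upper-bounds of the registers yields $\sum_vz_v\le R$. So the gap is $0$.

An inhabitants-respecting housing has size $R$ exactly when (5) is tight in every block and every register reaches its upper-bound. Tightness in (5) means that the block uses either $\{u,u'\}$ or $\{w\}$. Each block then uses exactly one of its true and false houses. The conflicts between consecutive blocks hold exactly when all blocks of a column make the same choice. Let $x_i=1$ if column $i$ uses its true houses, and $x_i=0$ otherwise. The load of $h_j$ is $2((Wx)_j+\nu_j)$. Hence solutions of size $R$ correspond to solutions of $Wx=b$.

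*Structure.* Regard each conflict as an edge; the actual topology subdivides these edges. The houses of one column form a ladder with rungs $uw$, with a pendant vertex $u'$ at each $w$. Suppose the column is non-zero in rows $j$ and $j'$. Consider the ladder together with $h_j$, $h_{j'}$ and an extra edge $h_jh_{j'}$.

Draw the ladder as a horizontal strip, with the blocks for $j$ on the left and the pendant vertices pointing outwards. Place $h_j$ to the left of the strip and join it to its neighbours by nested arcs above and below the strip. Do the same for $h_{j'}$ on the right. The edge $h_jh_{j'}$ passes above everything. This drawing is planar.

Next, split the ladder at the last rung $e$ belonging to row $j$, keeping $e$ in both halves. Each half has a tree decomposition of width at most $2$. Add the respective register to all its bags, and connect the two decompositions through the bag $e\cup\{h_j,h_{j'}\}$. The width is at most $3$. A column with one non-zero entry has just one half.

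The topology is a subgraph of a subdivision of the graph obtained by gluing these gadgets to the row graph along vertices and edges. So it is planar and has tree-width at most $k$. The construction needs only counters, which gives the time and space bounds. ∎

An *all-or-nothing flow* sends along each arc either nothing or the full capacity of the arc. With one variable per arc, the conservation equations for given supplies and demands form a graphic system. We also allow *entry arcs*, which have no tail, and *exit arcs*, which have no head.

*Proof of Theorem 3.* We may assume $\varepsilon<1$. Let $\varphi$ be a CNF formula without tautological clauses, given with a path decomposition of width $p$.

Put $s=\lceil(p+1)/k\rceil$, and call the pairs $(i,\ell)\in[k]\times[s-1]_0$ *slots*. By greedy colouring along the path, assign slots to variables so that variables sharing a bag get different slots. Assign each clause to a bag containing its variables, and list the clauses as $C_1,\dots,C_m$ in the order of these bags. At time $t$, a slot *holds* its variable from the bag of $C_t$, or a fresh dummy variable if there is none. Each variable is held during an interval of times.

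*Construction.* Let $L=s+4$ and $w_\ell=L2^\ell$. We build a flow network on nodes $(i,j)$ with $i\in[k]$ and $j\in[2m+1]_0$. The node $(1,0)$ has supply $1$, and $(1,2m+1)$ has demand $1$. The nodes $(i,j)$ and $(i+1,j)$ are joined by *vertical* arcs of capacity $1$ in both directions. *Layer* $j$ connects the nodes $(i,j-1)$ to the nodes $(i,j)$, as follows.

The even layer $j=2t$ checks $C_t$. For each slot $(i,\ell)$ it has a *link* from $(i,j-1)$ to $(i,j)$. The link depends on the variable held at time $t$.

- If the variable does not occur in $C_t$, the link is one arc of capacity $w_\ell$.
- If it occurs positively, the link passes through a new node with incoming capacities $1,w_\ell$ and outgoing capacities $w_\ell,w_\ell+1$. It can carry exactly the amounts $0$, $w_\ell$ and $w_\ell+1$.
- If it occurs negatively, the new node has incoming capacities $1,w_\ell$ and outgoing capacities $1,w_\ell-1$. The link can carry exactly the amounts $0$, $1$ and $w_\ell$.

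Thus a link carries $w_\ell z+\tau$ with $z,\tau\in\{0,1\}$. The value $\tau=0$ is always possible. The value $\tau=1$ is possible exactly when setting the variable to $z$ satisfies $C_t$.

An odd layer $j$ exchanges variables. If a slot $(i,\ell)$ holds the same variable at the two adjacent times, add an arc of capacity $w_\ell$ from $(i,j-1)$ to $(i,j)$. Otherwise add an exit arc at $(i,j-1)$ and an entry arc at $(i,j)$, both of capacity $w_\ell$. The first and last layers use the second option for all slots. Every odd layer also has an arc of capacity $1$ from $(1,j-1)$ to $(1,j)$.

*Correctness.* Suppose that $\varphi$ has a satisfying assignment. For every true variable held in a slot $(i,\ell)$, send $w_\ell$ units from its entry arc to its exit arc. Send one more unit from $(1,0)$ to $(1,2m+1)$. This unit crosses each odd layer on the unit arc and each even layer on the link of a true literal. Between layers it uses vertical arcs. The resulting amounts are all realisable, so we obtain an all-or-nothing flow.

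Conversely, take such a flow. Call the terms $\tau$, the flows on vertical arcs and on the unit arcs of odd layers, and the supply and demand *small*. At a node $(i,j)$, the small inflow and the small outflow are each at most $s+3<L$. All other terms are multiples of $L$. So the small terms and the other terms are conserved separately.

By uniqueness of binary expansions, each slot has the same bit $z$ on both sides of a node. Every variable therefore has one value throughout its interval. Summing the conservation of small terms over all nodes $(i,j)$ with $j<2t$ shows that some link of layer $2t$ has $\tau=1$. Hence $C_t$ is satisfied.

*Size and width.* The row graph is a subgraph of a grid with $k$ rows, together with vertices of degree two placed parallel to grid edges. It is planar and has tree-width at most $k$. Also $\|W\|=O(ms2^s)$. Lemma 5 gives an equivalent instance with gap $0$ and $n\le2^{p/k}|\varphi|^{O(1)}$. An $O(n^{k-\varepsilon})$-time algorithm would decide $\varphi$ in time $2^{(1-\varepsilon/k)p}|\varphi|^{O(1)}$, contradicting the pw-SETH. ∎

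Lemma 5 also strengthens the W[1]-hardness proved in [21].

**Theorem 4.** *ARH-UB parameterised by tree-width is XALP-hard, and hence W[$t$]-hard for every $t$, even on planar topologies with gap $0$.*

*Proof.* Bodlaender and Szilágyi [6, Theorem 4] proved that deciding whether a planar network with unary capacities has an all-or-nothing flow of a prescribed value is XALP-complete when parameterised by the outerplanarity $o$. The flow equations form a graphic system whose row graph is the underlying planar graph. Its tree-width is at most $3o-1$. Apply Lemma 5 with $k=3o$. ∎

## 5 Beyond Upper-Bounds

For ARH, the worst-case exponent $k+1+\eta_k$ of Theorem 2 is optimal up to $\eta_k$ under the CNF Hypothesis. The reason is that the number of refugees can encode one more equation at no cost in tree-width.

**Theorem 5.** *Let $k\ge3$ and $\varepsilon>0$. Unless the CNF Hypothesis fails, ARH cannot be decided in time $O(n^{k+1-\varepsilon})$, even on planar topologies of tree-width at most $k$ in which every approval set is a singleton.*

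*Proof.* Assume $\varepsilon<1$, and fix an integer $r$ with $(1+3/r)(k+1-\varepsilon)<k+1$. Let $\varphi$ have $N$ variables and non-tautological clauses $C_1,\dots,C_m$. After adding $O(1)$ variables, $N=(k+1)s$ with $r\mid s$.

Build the network of Theorem 3 for the first $ks$ variables, each held in its own slot at all times. Use $L=s+r+4$. Split the remaining $s$ variables into $r$ equal groups. Identify the assignments of a group with the numbers in $[M-1]_0$, where $M=2^{s/r}$.

*Reading the remaining variables.* For each clause $C_t$ and group $\alpha$, let $U$ be the set of assignments of the group that satisfy $C_t$. Add binary variables $\tau$, $\tau'$, $e_u$ for $u\in[M-1]_0$, and $e'_u$ for $u\in U$, with the equations
$$\tau=\sum_ue'_u,\qquad \sum_ue'_u+\sum_ue_u=1,\qquad \sum_ue_u+\tau'=1 .$$
Count $\tau$ as small outflow at $(1,2t-1)$ and $\tau'$ as small inflow at $(1,2t)$.

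Exactly one of the variables $e_u,e'_u$ equals $1$; let $u_{t,\alpha}$ be its index. We have $\tau=\tau'$. The value $0$ is always possible, and the value $1$ is possible exactly when $u_{t,\alpha}$ satisfies $C_t$. The three new rows lie on a path parallel to a grid edge. So the resulting system $Wx=b$ is graphic, and its row graph is planar with tree-width at most $k$.

The argument of Theorem 3 applies with the larger $L$. It shows that $\varphi$ is satisfiable if and only if this system has a solution with $u_{t,\alpha}=u_{1,\alpha}$ for all $t$ and $\alpha$.

*One equation for consistency.* Put
$$E_\alpha=\sum_t(u_{t,\alpha}-u_{1,\alpha})\quad(\alpha\in[r]),\qquad E_{r+1}=\sum_{\alpha\in[r]}\sum_t(u_{t,\alpha}^2-u_{1,\alpha}^2).$$
Each $u_{t,\alpha}$ and each $u_{t,\alpha}^2$ is a linear form in the variables $e_u,e'_u$. So the following equation is linear:
$$\sum_{\alpha=1}^{r+1}(mM)^{\alpha-1}E_\alpha=0. \tag{6}$$
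Consistent choices satisfy (6). Conversely, $|E_\alpha|<mM$ for $\alpha\le r$, so (6) forces $E_1,\dots,E_{r+1}$ to vanish one after another. Then
$$\sum_{\alpha,t}(u_{t,\alpha}-u_{1,\alpha})^2=E_{r+1}-2\sum_{\alpha\in[r]}u_{1,\alpha}E_\alpha=0,$$
and the choices are consistent. The absolute values of the coefficients in (6) sum to at most $2^sM^3|\varphi|^{O(1)}$.

*The housing instance.* Create a house $v_i$ for every variable $x_i$. A *negation* of a house is a new house joined to it through a new inhabitant who approves only $1$. Negations of $v_i$ have value $1-x_i$, and negations of one such negation have value $x_i$. So a tree rooted at $v_i$ can provide any number of leaves with either value.

For each $W_{ji}\neq0$, build a separate such tree with $|W_{ji}|$ leaves, and join these leaves to a register $h_j$. The leaves have value $x_i$ if $W_{ji}>0$, and $1-x_i$ otherwise. Let $h_j$ approve only $b_j+\nu_j$. If this number lies outside $[\deg(h_j)]_0$, the system has no solution and we reject.

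Inhabitants-respecting housings now correspond to solutions of $Wx=b$. The size of the housing is an affine function of $x$, in which the coefficient of $x_i$ has absolute value at most $1+\sum_j|W_{ji}|$.

Attach one more tree to each $v_i$, adjacent to no register, to change this coefficient to the coefficient of $x_i$ in (6). Adding $q$ negations lowers it by $q$. Adding one negation with $q+1$ negations of its own raises it by $q$. Let $R$ be the constant term of the resulting affine function. The housing then has size $R$ exactly when (6) holds.

To check the structure, start from the row graph and join each $v_i$ to its one or two rows. Along each edge $v_ih_j$, glue the corresponding tree with $h_j$ made adjacent to all its vertices. A tree with one universal vertex added is planar and has tree-width at most $2$. Finally, attach the remaining trees. The result is planar, has tree-width at most $k$, and contains the topology.

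We have $n\le2^{s(1+3/r)}|\varphi|^{O(1)}$. By the choice of $r$, an $O(n^{k+1-\varepsilon})$-time algorithm would contradict the CNF Hypothesis. ∎

## 6 Conclusions

Under the pw-SETH, the best exponent for ARH-UB at tree-width $k\ge3$ lies between $k$ and $k+2$. For $k\ge4$, planar topologies and gap $n^{o(1)}$, it lies between $k$ and $k+\eta_k$, where $\eta_k\to0$.

Two questions remain. The first is whether the factor $g+1$ is necessary for upper-bounds. Theorem 5 gives conditional evidence that it cannot be dropped for approval sets, but its proof needs inhabitants who reject small loads. The second is whether critical nodes can be processed faster without planarity. The recent algorithms for hypercliques [2] may be useful there.

## References

1. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. SODA 2019.
2. J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.
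3. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32, 1946.
4. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. 25, 1996.
5. H. L. Bodlaender, C. Groenland, H. Jacob, M. Pilipczuk, M. Pilipczuk. On the complexity of problems on tree-structured graphs. IPEC 2022.
6. H. L. Bodlaender, K. Szilágyi. XALP-completeness of parameterized problems on planar graphs. arXiv:2402.03087.
7. V. Bouchitté, F. Mazoit, I. Todinca. Chordal embeddings of planar graphs. Discrete Math. 273, 2003.
8. K. Bringmann, A. Cassis. Faster 0-1-Knapsack via near-convex min-plus-convolution. ESA 2023.
9. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. J. Symb. Comput. 9, 1990.
10. D. Delacrétaz, S. D. Kominers, A. Teytelboym. Matching mechanisms for refugee resettlement. Am. Econ. Rev. 113, 2023.
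11. F. Dorn. Dynamic programming and fast matrix multiplication. ESA 2006.
12. F. V. Fomin, F. Panolan, M. S. Ramanujan, S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342.
13. T. Ishii, H. Ono, Y. Uno. (Total) vector domination for graphs with bounded branchwidth. arXiv:1306.5041.
14. D. Knop, Š. Schierreich. Host community respecting refugee housing. AAMAS 2023.
15. M. Lampis. The primal pathwidth SETH. SODA 2025.
16. M. Lampis, M. Vasilakis. Structural parameterizations for two bounded degree problems revisited. ESA 2023.
17. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. SODA 2011.
18. G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theor. Comput. Sci. 23, 1983.
19. J. M. M. van Rooij. A generic convolution algorithm for join operations on tree decompositions. CSR 2021.
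20. D. J. Rose, R. E. Tarjan, G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. SIAM J. Comput. 5, 1976.
21. Š. Schierreich. Towards more realistic models for refugee integration: Anonymous refugee housing with upper-bounds. arXiv:2308.09501.
22. The primal pathwidth ETH. Preprint, arXiv:2612.30809.
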